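# Optimality of two-threshold on/off control on non-steep circuits with a unimodal running cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with an on/off engine pays a cost $\alpha$ at each start. It runs laps of a circuit whose slope, wind and positive speed limits depend on the position. We assume that a reduced running cost is unimodal in the speed, that its minimizer and the speed limits can be followed by switching (the circuit is not steep), and that neither mode can be kept forever. For every $\alpha>0$ and a given price of time, we prove that a relay with two lap-periodic speed thresholds is globally optimal in the long run. From any state and over any distance it loses at most three starts, when the final speed is credited at its energy value. If the arrival time is prescribed, within the range covered by such prices, two relays lose at most eight starts. For smooth nondegenerate data and small $\alpha$, thresholds computed from the local shape of the track are optimal in the long run up to any power of $\alpha$, although for uncountably many $\alpha$ no optimal motion repeats after a whole number of laps. An example shows that relays can fail on steep circuits.

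## 1 Introduction

In low-consumption races, drivers let the speed oscillate between two bounds. The engine runs until the upper bound is reached, and the vehicle then coasts down to the lower one. Chambrion and Millerioux [1] justified this practice when slope and wind are constant and each start of the engine has a cost. For a real track they recompute the two bounds every few seconds from frozen coefficients. They study the robustness of this scheme, but its distance to the optimum is left open. It is not even clear that two thresholds remain the right form of strategy when the slope varies within one oscillation.

The benefit of periodic cruising goes back to Gilbert [2]; see [3] for a recent study on level roads. The closest earlier work concerns trains with discrete throttle settings. Cheng and Howlett [4] found the two critical speeds on level track. For a varying gradient and a fixed sequence of settings, Howlett and Cheng [5, 6] derived necessary conditions on the switching points, the "key equations". The theory for a continuous throttle, without switching costs, is presented in [7]. Optimal switching has a general dynamic programming description [8], and constant-rate systems with switching costs are treated in [9]. We know of no earlier proof that a two-threshold feedback is globally optimal on a varying track.

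There are two difficulties. First, the problem is not convex. The number of pulses is unknown, and their placement relative to the hills can create many local minima. Second, an optimal motion need not repeat from one lap to the next, whereas a threshold law must use the same two curves on every lap.

Both are resolved by one observation. If a trajectory is described by the positions where it crosses the ideal cruise speed, its cost becomes a nearest-neighbour sum with the twist property of Aubry–Mather theory [10, 11, 12]. Under the unimodality and non-steepness conditions of Section 2.3, we obtain the following results.

- For every switching cost, one pair of lap-periodic thresholds is optimal in the long run for a given price of time. Its loss over any distance is at most $3\alpha$, the final speed being credited (Theorem 3). The slope may be merely measurable.
- With a prescribed duration in the range covered by admissible prices, the loss is at most $8\alpha$, whatever the length of the race (Theorem 6).
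- For smooth nondegenerate data and small $\alpha$, the optimal number of starts per lap varies continuously with $\alpha$. An optimal motion that closes after finitely many laps exists exactly when this number is rational (Theorem 8).
- In the same regime, local thresholds are optimal in the long run up to any power of $\alpha$ (Theorem 9). Once the price of time is fixed, knowledge of the road ahead is therefore worth very little.

Non-steepness cannot be dropped from the first result (Proposition 7). Time-dependent wind and the start from rest are not treated.

Section 2 states the problem and reduces it to a discrete one. Section 3 proves the optimality of two thresholds. Section 4 deals with small switching costs, and Section 5 applies the results to the vehicle model of [1].

## 2 Position-dependent dynamics

### 2.1 Statement of the optimal control problem

The position $s\in\mathbf R$ and the speed $v$ obey $\dot s=v$, $\dot v=f(s,v,u)$, where $u\in\{0,1\}$ is the mode of the engine. The power consumed is $h(s,v,u)$. All data are periodic in $s$, with period the lap length $L$. The motion is confined to
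$$\mathcal D=\{(s,v):V^-(s)\le v\le V^+(s)\},\qquad 0<V^-<V^+ ,$$
where $V^\pm$ are continuous. With $s$ as independent variable,
$$v'=g_u(s,v):=f(s,v,u)/v. \tag{1}$$

A *state* is a point of $\mathcal D$ together with a mode. A *trajectory* is a solution of (1) in $\mathcal D$ with finitely many switches on bounded intervals. We allow phases of length zero, which never lower the cost. If $N$ is the number of switches from $0$ to $1$, called *starts*, the energy and the duration on $[s_0,s_1]$ are
$$C=\int_{s_0}^{s_1}\frac{h(s,v,u)}{v}\,ds+\alpha N,\qquad \tau=\int_{s_0}^{s_1}\frac{ds}{v}.$$

**Assumption 1.** For some compact interval $I\subset(0,\infty)$ containing the values of $V^\pm$ in its interior, the following hold on $\mathbf R\times I$.

1. The functions $f$ and $h$ are bounded, measurable in $s$ and uniformly Lipschitz in $v$.
2. The difference $f(s,v,1)-f(s,v,0)$ is bounded below by a positive constant, and the function
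$$Q(s,v)=\frac{h(s,v,1)-h(s,v,0)}{f(s,v,1)-f(s,v,0)}$$
is of class $C^1$.

When needed, we extend $g_u$ to all real $v$ by projecting $v$ onto $I$.

The function $Q$ is the energy price of one unit of speed. Put $\Phi(s,v)=\int_{\min I}^vQ(s,v')\,dv'$ and define the *net energy*
$$\mathcal E=C-\Phi(s_1,v(s_1))+\Phi(s_0,v(s_0)).$$
It credits the vehicle for its final speed. For a lossless engine, $\Phi$ is the kinetic energy up to a constant. In all cases $\mathcal E-C$ is bounded independently of the distance.

**Problem 1.** Given an initial state at $s_0$, a final position $s_1$ and a price of time $\lambda\in\mathbf R$, minimize $\mathcal E+\lambda\tau$.

**Problem 2.** Given an initial state at $s_0$, a final position $s_1$ and a duration $T$, minimize $\mathcal E$ subject to $\tau=T$.

### 2.2 Preliminaries

We remove the control from the running cost, as in Miele's method [13]. By the definition of $Q$, the function
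$$W(s,v)=\frac{h(s,v,u)+\lambda}{v}-Q(s,v)g_u(s,v)-\partial_s\Phi(s,v)$$
does not depend on $u$. It is bounded and Lipschitz in $v$. The chain rule gives, along every trajectory,
$$\mathcal E+\lambda\tau=\int_{s_0}^{s_1}W(s,v(s))\,ds+\alpha N. \tag{2}$$

### 2.3 Physical assumptions

An $L$-periodic Lipschitz function $V$ is *holdable* if, for some $\delta>0$ and almost every $s$,
$$g_0(s,V(s))+\delta\le V'(s)\le g_1(s,V(s))-\delta .$$
Thus the vehicle gains on the speed profile $V$ with the engine on, and loses with the engine off.

**Assumption 2.**

1. The limits $V^\pm$ are holdable. There is a bound on the distance over which a solution with constant control can stay in $\mathcal D$.
2. There is a *cruise speed* $\bar V$, with $V^-\le\bar V\le V^+$, such that for almost every $s$ the function $W(s,\cdot)$ is strictly decreasing on $[V^-(s),\bar V(s)]$ and strictly increasing on $[\bar V(s),V^+(s)]$.
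3. The circuit is not steep: $\bar V$ is holdable.

For autonomous data $W=(\lambda-F(v))/v$, where $F$ is the function of [1, Assumption 2.7]. Item 2 then holds whenever $F$ is strictly concave. Item 3 replaces the condition that the target speed lie between the two equilibrium speeds.

Let $\Gamma$ be the graph of $\bar V$, and put
$$w(s,v)=W(s,v)-W(s,\bar V(s))\ge0,\qquad J=\int_{s_0}^{s_1}w(s,v(s))\,ds+\alpha N .$$
By (2), $J$ differs from $\mathcal E+\lambda\tau$ by a term that does not depend on the trajectory. We call $J$ the *cost*.

### 2.4 Reduction to chains of arches

In this subsection Assumptions 1 and 2 hold. An *on-line* (an *off-line*) is a maximal arc in $\mathcal D$ of a solution with $u=1$ (with $u=0$). Near a holdable curve $V$, on-lines satisfy $(v-V)'\ge\delta/2$ and off-lines satisfy $(v-V)'\le-\delta/2$. Hence on-lines run from $V^-$ to $V^+$, off-lines run from $V^+$ to $V^-$, and each line meets $\Gamma$ exactly once. Since $g_1-g_0$ is bounded below by a positive constant, an on-line and an off-line meet at most once.

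For a point of $\mathcal D$, let $A$ and $B$ be the positions at which its on-line and its off-line meet $\Gamma$. These *labels* are continuous. Both are injective on vertical segments, $B$ is injective along on-lines, and $A$ is injective along off-lines. Comparing their values at the ends of these arcs gives:

- **(G1)** For fixed $s$, $A$ is strictly decreasing and $B$ is strictly increasing in $v$. On $\Gamma$, $A=B=s$.
- **(G2)** Along an on-line, $A$ is constant and $B$ strictly increases. Along an off-line, $B$ is constant and $A$ strictly increases.

Let $\beta_1(a)$ be the value of $B$ at the end of the on-line $A=a$. Let $\beta_0(b)$ be the value of $A$ at the end of the off-line $B=b$. Each label maps each edge of $\mathcal D$ bijectively onto $\mathbf R$. So the $\beta_u$ are increasing homeomorphisms that commute with translation by $L$. They satisfy $\beta_u(x)\ge x$ and $\beta_0(\beta_1(x))>x$.

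The map $(A,B)$ is a homeomorphism of $\mathcal D$ onto the strip $\{b\le\beta_1(a),\ a\le\beta_0(b)\}$. In these coordinates trajectories are staircases. Raising the two labels alternately, as far as the strip and the target allow, gives:

- **(G3)** Two points with labels $a\le a'$ and $b\le b'$ are joined by a trajectory. Its number of switches is bounded in terms of the distance.

For $x\le y\le\beta_u(x)$, the *arch* $(x,y)$ *of type* $u$ leaves $\Gamma$ at $x$ in mode $u$, switches once, and returns to $\Gamma$ at $y$ in mode $1-u$. When $x=y$, it is a single switch on $\Gamma$. Let $H_u(x,y)$ be the integral of $w$ along the arch. This function is continuous, and the cost of the arch is
$$K_u(x,y)=H_u(x,y)+(1-u)\alpha .$$
A *chain* is a sequence of consecutive arches of alternating types. We write $[x,u]$ for the state on $\Gamma$ at position $x$ with mode $u$.

**Lemma 1 (twist property).** *If $x\le x'\le y\le y'\le\beta_u(x)$, then*
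$$H_u(x,y)+H_u(x',y')\le H_u(x',y)+H_u(x,y'), \tag{3}$$
*with strict inequality if $x<x'$ and $y<y'$. In particular $H_u(x,y)+H_u(y,y')\le H_u(x,y')$.*

**Proof:** The measure $\mu=|\partial_vw|\,ds\,dv$ gives positive mass to every nonempty open subset of $\mathcal D$. The integral of $w$ along a trajectory is the mass of the region between it and $\Gamma$. By (G1),
$$H_1(x,y)=\mu\{x\le A\le B\le y\}. \tag{4}$$
The right side of (3) minus the left side is therefore $\mu\{x\le A<x',\ y<B\le y'\}$. For $u=0$, exchange $A$ and $B$. ∎

**Lemma 2 (straightening).** *Consider a trajectory of cost $J$ with $N$ starts, from $[x,u]$ to the position $y$. There is a chain from $[x,u]$ to some $[y,u']$, with $N$ or $N+1$ starts and cost at most $J+\alpha$. If the trajectory ends on $\Gamma$, the chain can be chosen with the same final state, $N$ starts and cost at most $J$.*

**Proof:** Cut the trajectory at its finitely many points on $\Gamma$. Switches on $\Gamma$ are arches of length zero.

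Consider an excursion above $\Gamma$, possibly the unfinished last one. Let $a_1\le\dots\le a_n$ be the labels of its on-phases, so that it begins at $a_1$. Let $a_{n+1}$ be its final position, and let $b_i$ be the value of $B$ at the end of the $i$-th on-phase. Since $A\le s\le B$ along the excursion, we have $a_i\le a_{i+1}\le b_i$. Hence the arch $(a_i,a_{i+1})$ of type 1 exists.

Every point of this arch has $A\ge a_i$ and $B\le b_i$. Every point of the excursion has $A\le a_i$ or $B\ge b_i$. By (G1), the arch lies below the excursion.

Replace the excursion by these $n$ arches, separated by $n-1$ starts on $\Gamma$. The integral of $w$ does not increase. The new piece has $2n-1$ switches. So had the excursion, unless it was unfinished and ended in mode 1, in which case one final switch has been added. Excursions below $\Gamma$ are symmetric. ∎

## 3 Optimality of two thresholds

### 3.1 Main result

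Let $V^a\le V^b$ be continuous $L$-periodic functions with graphs in $\mathcal D$. The *relay* $(V^a,V^b)$ keeps the current mode as long as possible. In mode 1, it switches at the infimum of the positions ahead where the current solution would satisfy $v>V^b(s)$. In mode 0, it does the same with the condition $v<V^a(s)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\alpha>0$. There are $L$-periodic Lipschitz functions*
$$V^-\le V^a\le\bar V\le V^b\le V^+$$
*and a number $c=c(\alpha)$ such that, from every initial state, the relay $(V^a,V^b)$ produces a trajectory on $[s_0,\infty)$ with the following properties.*

1. *Once it has met $\Gamma$, each of its pieces minimizes $C+\lambda\tau$ among all trajectories with the same initial and final states. In particular it minimizes $C$ among those that also have the same duration.*
2. *For every $s_1\ge s_0$, it attains the infimum in Problem 1 to within $3\alpha$.*
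3. *Its cost is $c\,(s_1-s_0)+O(1)$. Thus $c$ is the least possible long-run cost per unit distance.*

### 3.2 Proof

#### 3.2.1 A Bellman equation on the cruise curve

The next lemma gives an effective potential in the sense of Chou and Griffiths [14]. We include a proof, because the speed limits force us to work with semicontinuous functions.

**Lemma 4.** *There are a number $c$ and bounded, $L$-periodic, lower semicontinuous functions $U_0,U_1$ such that*
$$U_u(x)=\min_{x\le y\le\beta_u(x)}\big[K_u(x,y)-c\,(y-x)+U_{1-u}(y)\big]. \tag{5}$$

**Proof:** Let $E(x,y)$ be the infimum of the costs of chains from position $x$ to position $y$, with free modes. By (G3) and Lemma 2, it is bounded for $0\le y-x\le L$. Two chains can be joined with at most one extra switch. By Lemma 1, an arch can be cut into two arches of the same type at an extra cost of at most $\alpha$. Hence
$$|E(x,z)-E(x,y)-E(y,z)|\le\alpha\qquad(x\le y\le z).$$
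Fekete's lemma, applied to $E(0,nL)\pm\alpha$, gives $c$ with $|E(0,nL)-cnL|\le\alpha$. It follows that $|E(x,y)-c(y-x)|\le M$ for some $M$ and all $x\le y$.

Call *excess* of a chain its cost minus $c$ times its length. Let $\mathcal L$ be the operator on the right side of (5), with an infimum in place of the minimum. Let $U^0_u(x)$ be the infimum of the excesses of finite chains issued from $[x,u]$, including the empty one. Then $U^0$ is periodic, $-M\le U^0\le0$ and $U^0\le\mathcal LU^0$.

The lower semicontinuous envelope $U^1$ of $U^0$ also satisfies $U^1\le\mathcal LU^1$. Indeed, given an arch $(x,y)$ of type $u$, choose $y_n\to y$ with $U^0_{1-u}(y_n)\to U^1_{1-u}(y)$. Let $x_n$ be the point of $[\beta_u^{-1}(y_n),y_n]$ nearest to $x$. Then $x_n\to x$, and we pass to the limit in the inequality for the arches $(x_n,y_n)$.

The iterates $\mathcal L^nU^1$ are thus periodic, lower semicontinuous and nondecreasing in $n$. To bound them, take a chain from $[x,u]$ with excess at most $M+2\alpha$, long enough to contain more than $n$ arches. Its part after the $n$-th arch has excess at least $-M$. Since $U^1\le0$, we get $\mathcal L^nU^1\le2M+2\alpha$.

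Let $U$ be the limit. On a compact set, minimization commutes with nondecreasing limits of lower semicontinuous functions. Hence $U=\mathcal LU$. ∎

Put $S_u(x)=cx-U_u(x)$. Every arch satisfies
$$S_{1-u}(y)-S_u(x)\le K_u(x,y). \tag{6}$$
An arch is *tight* if equality holds. The set $Y_u(x)$ of endpoints of tight arches issued from $[x,u]$ is nonempty and compact. Arches of length zero give
$$S_0\le S_1\le S_0+\alpha . \tag{7}$$
Since $\alpha>0$, a point $x$ cannot belong to both $Y_0(x)$ and $Y_1(x)$.

#### 3.2.2 Construction of the thresholds

**Lemma 5.** *If $x<x'$, $y\in Y_u(x)$ and $y'\in Y_u(x')$, then $y\le y'$. The map $\Theta_u=\max Y_u$ is nondecreasing and right-continuous, and it commutes with translation by $L$.*

**Proof:** If $y'<y$, exchanging the endpoints of the two arches strictly lowers their total cost, by Lemma 1. This contradicts (6) and tightness.

Only right-continuity remains. Let $x_n\downarrow x$. We claim that $\limsup U_u(x_n)\le U_u(x)$. If $\Theta_u(x)>x$, use the arch $(x_n,\Theta_u(x))$ in (5). If $\Theta_u(x)=x$, then $\Theta_{1-u}(x)>x$, so the claim holds for $U_{1-u}$. It follows for $U_u$ by using the arch $(x_n,x_n)$ in (5).

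Now $\Theta_u(x_n)$ decreases to some $y\ge\Theta_u(x)$. The claim and the lower semicontinuity of $U_{1-u}$ show that $y\in Y_u(x)$. Hence $y=\Theta_u(x)$. ∎

Consider the completed graph $\{(a,b):\Theta_1(a^-)\le b\le\Theta_1(a)\}$ as a subset of $\mathcal D$. It is connected, invariant under translation by one lap, and lies on or above $\Gamma$. Any two of its points have ordered labels, so by (G3) they are joined by a trajectory. It is therefore the graph of an $L$-periodic function $V^b$ with Lipschitz constant at most $\sup|g_u|$.

By (G1), a point of $\mathcal D$ satisfies $v>V^b(s)$ exactly when $B>\Theta_1(A)$. In the same way $\Theta_0$ defines $V^a$, with $v<V^a(s)$ exactly when $A>\Theta_0(B)$.

Consequently, the relay issued from $[x,u]$ follows the tight arch $(x,\Theta_u(x))$, then the next tight arch, and so on. The cost of a tight chain is an increment of $S$, which is locally bounded. Hence the switches do not accumulate.

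#### 3.2.3 Completion of the proof of Theorem 3

By Lemma 2 and (6), a tight chain minimizes $J$ among all trajectories with the same end states. So does each of its pieces. This proves item 1.

To prove item 2, let $J_r$ be the cost of the relay on $[s_0,s_1]$, and let $J$ be the cost of a competitor. There are four kinds of initial state.

*(a) The initial state is $[s_0,u_0]$, on $\Gamma$.* At $s_1$ the relay is in a tight arch $(x,y)$, of type $u$ say. By (4), the remainder of this arch costs at least $H_u(s_1,y)$. Hence
$$J_r+H_u(s_1,y)\le S_{1-u}(y)-S_{u_0}(s_0)\le S_u(s_1)+K_u(s_1,y)-S_{u_0}(s_0).$$
By (7), this gives $J_r\le S_0(s_1)+\alpha-S_{u_0}(s_0)$. On the other hand, Lemma 2, (6) and (7) give $J+\alpha\ge S_0(s_1)-S_{u_0}(s_0)$. Thus $J_r\le J+2\alpha$.

*(b) The mode leads away from $\Gamma$, and $V^a\le v\le V^b$.* The state lies on the relay trajectory issued from the point where its line crossed $\Gamma$. Prepend this piece of line to both trajectories and apply (a).

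*(c) The mode leads towards $\Gamma$.* Suppose that the point is below $\Gamma$, with mode 1 and label $A=a$. The other case is symmetric. The relay follows the on-line up to $[a,1]$, and every competitor lies on or below this line on $[s_0,a]$. If $s_1\le a$, there is no loss.

Otherwise, suppose that the competitor leaves the line before $a$. Replace it by the trajectory that follows the on-line to $\Gamma$, then the off-line until it meets the competitor or reaches $s_1$, and then the competitor. The new trajectory lies between the competitor and $\Gamma$. The competitor has switched off before $a$, and it can meet this off-line only after switching on again. So the replacement adds no switch of either kind, and does not increase $J$. Case (a), applied from $[a,1]$, gives $J_r\le J+2\alpha$.

*(d) The mode leads away from $\Gamma$, and $v\notin[V^a,V^b]$.* The relay switches at once and is then in case (c). Insert two switches at $s_0$ in the competitor, at the cost $\alpha$. It now begins with the same switch as the relay, so $J_r\le J+3\alpha$.

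This proves item 2. The relay reaches $\Gamma$ within a bounded distance, and $S_u(x)-cx$ is bounded. Item 3 follows. ∎

### 3.3 Races with a prescribed duration

**Theorem 6.** *Let Assumption 1 hold, and let Assumption 2 hold for every $\lambda\in[\lambda_1,\lambda_2]$. Fix an initial state and $s_1$. For each $\lambda$, let $v_\lambda$ be the trajectory of a relay given by Theorem 3, and let $\tau_\lambda$ be its duration. Suppose that $T$ lies between $\tau_{\lambda_1}$ and $\tau_{\lambda_2}$.*

*Then some trajectory of duration exactly $T$ attains the infimum in Problem 2 to within $8\alpha$. It follows one trajectory $v_{\lambda'}$, then one arc with constant control, then one trajectory $v_{\lambda''}$. If $\lambda_1\ge0$, the bound holds against all competitors with $\tau\le T$.*

**Proof:** By bisection, choose $\lambda',\lambda''$ such that $T$ lies between $\tau_{\lambda'}$ and $\tau_{\lambda''}$, and
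$$|\lambda'-\lambda''|\,(s_1-s_0)\le\alpha\min V^- .$$
Below, $J$, $w$ and $\Gamma$ refer to the price $\lambda''$. Theorem 3 for the price $\lambda'$ gives, for every $y\in[s_0,s_1]$,
$$J(v_{\lambda'};[s_0,y])\le J(v_{\lambda''};[s_0,y])+4\alpha. \tag{8}$$

For $z\in[s_0,s_1]$, let $v^z$ follow $v_{\lambda'}$ up to $z$. It then uses mode 1 if it is below $v_{\lambda''}$ and mode 0 if it is above. If it meets $v_{\lambda''}$, it follows it from then on. The connecting arc lies between the two relay trajectories, hence in $\mathcal D$.

For $s\ge z$, $v^z(s)$ is the median of $v_{\lambda''}(s)$ and of the two constant-control solutions through $(z,v_{\lambda'}(z))$. So the duration of $v^z$ is continuous in $z$. Since $v^{s_0}=v_{\lambda''}$ and $v^{s_1}=v_{\lambda'}$, it equals $T$ for some $z$.

Let $y$ be the position where the connecting arc crosses $\Gamma$. Take its first position if it has already passed $\Gamma$, and its last if it does not reach $\Gamma$. By unimodality, $w(s,v^z)\le w(s,v_{\lambda'})$ before $y$, and $w(s,v^z)\le w(s,v_{\lambda''})$ after $y$. The two junctions add at most one start. With (8),
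$$J(v^z)\le J(v_{\lambda'};[s_0,y])+J(v_{\lambda''};[y,s_1])+\alpha\le J(v_{\lambda''})+5\alpha .$$
By Theorem 3, every competitor therefore satisfies $\mathcal E(v^z)+\lambda''T\le\mathcal E+\lambda''\tau+8\alpha$. ∎

**Remark 1.** If Assumption 2 holds for all real $\lambda$, the theorem covers every $T$ strictly between the infimum and the supremum of the feasible durations. Indeed, $\mathcal E$ is bounded below, so item 2 of Theorem 3 forces $\tau_\lambda$ to tend to these two values as $\lambda\to\pm\infty$.

### 3.4 Steep circuits

**Proposition 7.** *There are smooth data satisfying Assumptions 1, 2.1 and 2.2, and a cost $\alpha>0$, for which no relay is optimal in the long run.*

**Proof:** Take $L=4$, $V^-=1$, $V^+=12$ and $\lambda=0$. For a smooth periodic function $\Psi(s,v)$, set
$$g_u=2u-1,\qquad h/v=c_0+\partial_v\Psi+(2u-1)\partial_s\Psi,$$
where the constant $c_0$ makes $h$ positive. Then $Q=\partial_s\Psi$ and $\partial_vW=\partial_v^2\Psi-\partial_s^2\Psi$.

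We take $\Psi=M\chi(s)+\psi(s,v)$. Modulo 4, the function $\chi$ attains its minimum only at $0$ and its maximum only at $1$, both nondegenerately. Choose disjoint closed neighbourhoods $I_0$ and $I_1$ of these points on which $\chi''\ne0$. Let $\psi$ be smooth and equal to

- $(v-5)^2(v-11)^2$ for $s$ near $0$;
- $-(v-2)^2(v-4)^2$ for $s$ near $1$;
- $v^3$ for $s$ outside $I_0\cup I_1$.

Let $M$ be large. Then $\partial_vW$ does not vanish over $I_0\cup I_1$, and it equals $6v-M\chi''(s)$ elsewhere. So Assumption 2.2 holds. Moreover, $\Psi$ attains its minimum only at $(0,5)$ and $(0,11)$, and its maximum only at $(1,2)$ and $(1,4)$.

Put $\alpha=2(\max\Psi-\min\Psi)$. Along each phase, $h/v-c_0$ is the derivative of $(2u-1)\Psi$. Calling *stops* the switches from 1 to 0, we get
$$C=c_0(s_1-s_0)+2\sum_{\rm stops}(\Psi-\min\Psi)+2\sum_{\rm starts}(\max\Psi-\Psi)+O(1).$$
Both sums vanish on the periodic trajectory with switching points
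$$(1,2)\to(4,5)\to(5,4)\to(12,11)\to(21,2).$$
No other phase joins a maximum of $\Psi$ to a minimum in mode 1, or a minimum to a maximum in mode 0. Hence four consecutive switches that contribute zero include stops at both $(0,5)$ and $(0,11)$, modulo one lap.

All the stops of a relay, except perhaps the first, lie on the graph of $V^b$. This graph contains at most one of these two points. By compactness, any four later consecutive switches contribute at least a fixed positive amount. Phases have length at most 11, so the mean energy of the relay exceeds $c_0$. ∎

## 4 Smooth dynamics with a small switching cost

In this section $\lambda$ is fixed and $\alpha$ varies.

**Assumption 3.** The functions $f$ and $h$ are $C^\infty$, and $V^-<\bar V<V^+$. Moreover $(v-\bar V(s))\,\partial_vW>0$ on $\mathcal D\setminus\Gamma$, and $k(s):=\partial_v^2W(s,\bar V(s))>0$.

By the implicit function theorem, $\bar V$ is then smooth. So are the switching point of an arch and $H_u$, as functions of $(x,y)$, up to the diagonal $x=y$.

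### 4.1 Periodic and non-periodic optimal motions

A trajectory on $[s_0,\infty)$ is *long-run optimal* if its cost up to $s$ is $c(\alpha)s+o(s)$. The next result is the counterpart of the rotation theory of minimizers of twist maps [12]. Its proof uses minimizing measures, as in [15].

**Theorem 8.** *Under Assumptions 1, 2 and 3, there are $\alpha_0>0$ and a continuous nonincreasing function $\nu$ on $(0,\alpha_0)$, tending to $+\infty$ at $0$, such that for $\alpha<\alpha_0$:*

1. *every long-run optimal trajectory makes on average $\nu(\alpha)$ starts per lap;*
2. *a long-run optimal trajectory whose period is a whole number of laps exists if and only if $\nu(\alpha)$ is rational.*

*In particular, no such trajectory exists for uncountably many $\alpha$.*

**Proof:** *Step 1: tight arches.* Compare a tight arch $(x,y)$ with the chain $(x,z),(z,z),(z,y)$, where $z$ is the midpoint. This gives
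$$H_u(x,y)-H_u(x,z)-H_u(z,y)\le\alpha .$$
The left side is continuous, periodic, and positive for $y>x$ by Lemma 1. So the lengths of tight arches tend to zero uniformly with $\alpha$. Since $\bar V$ lies strictly between the limits, we can choose $\alpha_0$ so that they all satisfy $y<\beta_u(x)$.

Let $\phi(\cdot\,;y)$ be the line that ends the arch $(x,y)$, and let $s^*$ be the switching position. Then
$$\partial_2H_u(x,y)=\int_{s^*}^y\partial_vw(s,\phi(s;y))\,\partial_y\phi(s;y)\,ds .$$
The integrand is positive for $s<y$, and $s^*$ strictly increases with $x$. So $\partial_2H_u(x,y)$ is strictly decreasing in $x$ and vanishes at $x=y$. Likewise, $-\partial_1H_u(x,y)$ is strictly increasing in $y$ and vanishes at $y=x$.

Let $(x,y)$ and $(y,z)$ be consecutive tight arches, so that $x<z$. The point $y$ is a local minimizer of $H_u(x,\cdot)+H_{1-u}(\cdot,z)$ on $[x,z]$. The signs above exclude $y=x$ and $y=z$. Hence
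$$\partial_2H_u(x,y)+\partial_1H_{1-u}(y,z)=0 .$$
This equation plays the role of the key equations of [6], and it determines $z$. Thus $Y_{1-u}(y)$ is a single point whenever $y\in Y_u(x)$.

*Step 2: the rotation number.* The map $\Theta=\Theta_0\circ\Theta_1$ is nondecreasing and commutes with translation by $L$. So $\Theta^n(x)-x$ varies by at most $L$ with $x$, and there is $\rho$ with $|\Theta^n(x)-x-n\rho|\le L$ for all $n$ and $x$. We have $\rho>0$, because each cycle costs at least $\alpha$. Put $\nu=L/\rho$.

Consider chains made of $n_j\to\infty$ cycles $(x,y,z)$, each an arch of type 1 followed by an arch of type 0. We claim that if their excess is $o(n_j)$, then their mean cycle length tends to $\rho$.

Let $\pi$ be a limit point of the empirical distributions of the cycles, modulo translation by $L$. Its marginals in $x$ and in $z$ agree modulo $L$, and the excess of a cycle has mean zero. Hence the nonnegative function
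$$K_1(x,y)+K_0(y,z)-c\,(z-x)+U_1(z)-U_1(x)$$
has zero integral, and both arches are tight $\pi$-almost surely.

By Lemma 5, the set where $Y_1$ is not a single point is countable. By Step 1 it is null for the $z$-marginal, hence for the $x$-marginal. Therefore $z=\Theta(x)$ almost surely, and the common marginal is invariant under $\Theta$. This gives $\int(z-x)\,d\pi=\rho$ and proves the claim.

*Step 3: conclusion.* Prolong a long-run optimal trajectory backwards to $\Gamma$ along one line. Lemma 2 and the claim, applied to its initial pieces, give item 1. They also give the "only if" part of item 2.

Suppose that $\rho=iL/n$ with integers $i,n$. The orbits of $\tilde\Theta=\Theta^n-iL$ are monotone and bounded. For $\eta>0$, each of them visits the set $\{|\tilde\Theta(x)-x|>\eta\}$ only finitely often. By Poincaré recurrence, this set is null for the invariant measure obtained in Step 2 from the relay. So $\tilde\Theta$ has a fixed point, which yields a periodic tight chain.

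The function $c(\alpha)$ is a limit of infima of affine functions, so it is concave and continuous. If $\alpha_j\to\alpha$, sufficiently long relay chains for $\alpha_j$ therefore have excess $o(n_j)$ for $\alpha$. The claim gives $\rho(\alpha_j)\to\rho(\alpha)$.

Using the relay for $\alpha$ with the switching cost $\alpha'$ gives $c(\alpha')\le c(\alpha)+(\alpha'-\alpha)/\rho(\alpha)$. So $\nu/L$ is a supergradient of $c$, and is nonincreasing. Finally, $\nu\to\infty$ as $\alpha\to0$ by Step 1. ∎

### 4.2 Practical determination of the two thresholds

Equation (5) involves the whole circuit. We now show that local information is almost as good. A smooth function of $s$ is *local* if its value at $s$ is determined by $\lambda$, $\bar V(s)$ and finitely many derivatives of $f$ and $h$ at $(s,\bar V(s))$. Put
$$p=g_1(s,\bar V)-\bar V',\qquad q=\bar V'-g_0(s,\bar V),\qquad r=\frac{pq}{p+q}.$$
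These functions are positive. They are local, by implicit differentiation of $\partial_vW(s,\bar V(s))=0$.

**Theorem 9.** *Under Assumptions 1, 2 and 3, there are local functions $\eta^a_j,\eta^b_j$ $(j\ge1)$ and $P_j$ $(j\ge0)$, with*
$$\eta_1^b=-\eta_1^a=\Big(\frac{3r}{2k}\Big)^{1/3},\qquad P_0=\Big(\frac{9kr^2}{32}\Big)^{1/3},$$
*such that the following holds for each $n\ge1$ and all sufficiently small $\alpha$. Started on $\Gamma$, the relay with thresholds*
$$\bar V+\sum_{j=1}^n\eta_j^a\,\alpha^{j/3},\qquad \bar V+\sum_{j=1}^n\eta_j^b\,\alpha^{j/3} \tag{9}$$
*attains the infimum in Problem 1 to within $M_n\big(\alpha+\alpha^{(2n+2)/3}(s_1-s_0)\big)$, where $M_n$ does not depend on $\alpha$, $s_0$ or $s_1$. Moreover,*
$$c(\alpha)=\frac1L\sum_{j=0}^{2n-1}\alpha^{(j+2)/3}\int_0^LP_j(s)\,ds+O\big(\alpha^{(2n+2)/3}\big).$$

The leading cube-root scaling is familiar from sawtooth microstructures [16]. The expansion to all orders is analogous to that of billiard orbits near the boundary [17].

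**Proof:** We construct an approximate solution of (6). An arch of small length $t$ is, to first order, a triangle of height $rt$. Hence
$$H_u(x,x+t)=t^3\kappa_u(x,t),\qquad \kappa_u(x,0)=\kappa(x):=kr^2/6 .$$
Here $\kappa_u$ is smooth, and its Taylor coefficients at $t=0$ are local. By compactness, $\kappa_u$ has a positive lower bound on the set of all arches.

Put $\varepsilon=\alpha^{1/3}$. For periodic functions $P=\sum_{j<2n}P_j\varepsilon^j$ and $Z=\sum_{j<2n}Z_j\varepsilon^j$, to be chosen, set
$$\tilde S_u(x)=\varepsilon^2\int_0^xP+\varepsilon^3\Big((-1)^uZ(x)+\frac u2\Big).$$
For $y=x+\varepsilon\xi$, the *defect* $K_u(x,y)-\tilde S_{1-u}(y)+\tilde S_u(x)$ equals $\varepsilon^3G_u$, where
$$G_u=\xi^3\kappa_u(x,\varepsilon\xi)+\frac12-\xi\int_0^1P(x+t\varepsilon\xi)\,dt+(-1)^u\big(Z(x)+Z(x+\varepsilon\xi)\big).$$
Take $\xi_*=(4\kappa)^{-1/3}$, $P_0=3\kappa\xi_*^2$ and $Z_0=0$. At $\varepsilon=0$ we then have
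$$G_u=\kappa\,(\xi-\xi_*)^2(\xi+2\xi_*).$$
For small $\varepsilon$, $G_u$ has a nondegenerate local minimum at a point $\xi_u(x,\varepsilon)$ near $\xi_*$, smooth in $(x,\varepsilon)$.

For $1\le j<2n$, the coefficient of $\varepsilon^j$ in the minimum value is $-\xi_*P_j+2(-1)^uZ_j$, plus an expression in the Taylor coefficients of $\kappa_u$ and in the derivatives of $P_i,Z_i$ with $i<j$. The two equations $u=0,1$ that make this coefficient vanish have a unique solution $(P_j,Z_j)$. By induction it is local, periodic and independent of $n$. With these choices both minimum values are $O(\varepsilon^{2n})$.

*Lower bound.* Near $\xi_*$, $G_u$ is convex in $\xi$, hence at least $-O(\varepsilon^{2n})$. For large $\xi$ it is positive, by the lower bound on $\kappa_u$. For the remaining $\xi\ge0$ it is positive by uniform convergence. So every arch has defect at least $-O(\varepsilon^{2n+2})(y-x)$. By Lemma 2, every trajectory started on $\Gamma$ satisfies
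$$J\ge\varepsilon^2\int_{s_0}^{s_1}P-O\big(\varepsilon^3+\varepsilon^{2n+2}(s_1-s_0)\big). \tag{10}$$

*Upper bound.* The switching position of the arch $(x,x+\varepsilon\xi_u(x,\varepsilon))$ is a smooth perturbation of the identity in $x$. So the switching points form a graph over $s$, smooth in $(s,\varepsilon)$. It has the form $\bar V\pm\varepsilon r\xi_*+O(\varepsilon^2)$, with the sign $+$ for $u=1$. Its Taylor coefficients of orders $1,\dots,n$ are local and independent of $n$. They define $\eta_j^b$ for $u=1$ and $\eta_j^a$ for $u=0$.

Truncation to (9) moves these graphs by $O(\varepsilon^{n+1})$. All the graphs are $C^1$-close to $\Gamma$, so each line crosses them once, with uniform transversality. The arches of the relay (9) therefore have $\xi=\xi_u+O(\varepsilon^n)$. Since $\xi_u$ is a critical point, their defect is $O(\varepsilon^{2n+3})=O(\varepsilon^{2n+2})(y-x)$.

Summing over the arches, the last incomplete one contributing $O(\varepsilon^3)$, gives the upper bound matching (10). Letting $s_1\to\infty$ gives the expansion of $c$. ∎

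## 5 Application to the Vir'Volt model

For positive speeds and a steady wind $\omega(s)$, the model of [1] reads
$$f=f_1u-a_0\,(v-\omega(s))^2-R(s),$$
where $R$ collects solid friction and gravity. The values given there are $f_1=0.2$ m/s², $a_0=6\cdot10^{-4}$ m⁻¹, and $R=0.03$ m/s² on level ground. Two consumption laws are proposed.

**Power delivered to the wheels.** Here $h=mf_1vu$, where $m$ is the mass. Then $\Phi$ is the kinetic energy up to a constant, and
$$W=\lambda/v+ma_0(v-\omega)^2+mR .$$
Without wind and with constant limits, the cruise speed is constant whatever the slope. Assumption 2 then holds for all real $\lambda$, provided the engine uniformly accelerates the vehicle and coasting uniformly slows it throughout $\mathcal D$. With limits of 6 and 8 m/s, this allows any measurable gradient between $-0.5\%$ and $+1.3\%$. For $\alpha=10$ J, Theorem 6 gives a net energy within 80 J of the optimum under these limits. A race uses about 100 kJ.

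**Constant power.** Here $h=h_0u$. Wherever the cruise speed lies strictly between the limits,
$$\bar V(s)^2=\omega(s)^2+\frac{R(s)+\lambda f_1/h_0}{a_0}.$$
So on a non-steep circuit with small $\alpha$, the oscillation should be centred on a higher speed uphill, and not on a constant target. On level ground without wind, with $h_0=161$ W, $\bar V=7$ m/s and $\alpha=10$ J, formula (9) with $n=1$ gives $7\pm0.87$ m/s. The values computed numerically in [1] are 6.1 and 7.94 m/s.

## 6 Conclusions

On a non-steep circuit with a unimodal running cost, oscillating between two speeds remains optimal, provided the two speeds depend on the position. The same two curves serve for every lap and every initial state, even when the optimal motion never repeats. For smooth nondegenerate data and small switching costs, local formulas give the optimal mean cost up to any power of $\alpha$. The structure of optimal strategies on steep circuits, where relays can fail, and under time-dependent wind remains open.
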